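\documentclass[lettersize,onecolumn]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,mathtools,enumitem}
\usepackage[hidelinks]{hyperref}
\allowdisplaybreaks

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{remark}
\newtheorem{remark}{Remark}
\newtheorem{definition}{Definition}[section]

\newcommand{\CW}{C_{\mathrm W}}
\newcommand{\CP}{C_{\mathrm{part}}}
\newcommand{\E}{\mathbb E}
\newcommand{\cP}{\mathcal P}
\newcommand{\cK}{\mathcal K}

\begin{document}
\title{Unbounded Failure of the Partition Bound for Multiterminal Secret Key Capacity with a Wiretapper}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
We study secret key agreement by a target set \(A\subseteq[m]\) of terminals, assisted by the other terminals, when the eavesdropper has side information about the source. Merging terminals cannot decrease the secret key capacity, so the capacity is at most that of any helper-free problem obtained by merging. Without side information this is the Csisz\'ar--Narayan partition bound, which Pathegama and Bhattacharya showed to be always tight if there are two targets or at most two helpers. We determine, up to closure, how the capacity can depend on the partition when side information is present. For every \(m\) and \(A\), every nonnegative monotone function on the partitions that split \(A\) is approximated arbitrarily well by the capacities of a single finite-alphabet source. In particular, with even one helper, the capacity can be arbitrarily small while the partition bound is arbitrarily large, and the minimum-cut formula for two targets fails by an unbounded factor. The proof rests on a converse for interactive protocols against an eavesdropper who sees each source sample hidden in a list of independent decoys. For parity sources with such an eavesdropper and sufficiently long observations, this converse gives the capacity to within a constant number of bits.
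\end{abstract}

\section{Introduction}\label{sec:intro}
Let \(X_1,\ldots,X_m,Z\) be finite-valued random variables (rvs) with a known joint probability mass function (pmf). Out of \(n\) independent and identically distributed (i.i.d.) samples of these rvs, terminal \(i\in[m]=\{1,\ldots,m\}\) sees \(X_i^n\), and a wiretapper sees \(Z^n\). After an interactive public discussion, the terminals in a target set \(A\), with \(|A|\geq2\), must share a key about which the discussion and \(Z^n\) together reveal almost nothing. The other terminals are trusted helpers. The largest possible key rate is the \emph{wiretap secret key capacity}.

The two-terminal problem goes back to Maurer \cite{maurer} and to Ahlswede and Csisz\'ar \cite{ac}. Csisz\'ar and Narayan \cite{cn} found the multiterminal capacity when \(Z\) is constant. They also bounded it by a minimum of normalized divergences over partitions of \([m]\) in which every block contains a target. Chan and Zheng proved that this bound is tight when there are no helpers \cite{chan,chanzheng}. The partition bound therefore has an operational meaning: it is the smallest capacity among the helper-free problems obtained by merging each block of such a partition into one terminal.

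Pathegama and Bhattacharya \cite{pb} recently showed that, for constant \(Z\), the bound is tight for all sources exactly when \(|A|\in\{2,m-2,m-1,m\}\). In these cases, a problem with helpers reduces to problems without them. For two targets their result is a minimum-cut theorem: the capacity is the smallest two-terminal capacity across a cut that separates the targets. They also observe that their results persist when \(Z\) is given to all the terminals.

Much less is known when the terminals do not see \(Z\). The upper bounds of \cite{cn,ga,tw} all measure dependence across partitions or fractional partitions, and the capacity has been found for special sources, such as tree networks with a linear wiretapper \cite{vckz}. No general formula is known even for two terminals, where the intrinsic information can be positive although the capacity is zero \cite{pgr}; see also \cite{ag}. The operational partition bound does not depend on such a formula, because it uses the true capacities of the merged problems. If it were tight, or tight within a constant factor, helpers would add no essential difficulty to the wiretap problem.

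This leads to the question studied here: \emph{in the presence of a wiretapper, what do the capacities of the merged problems say about one another, and about the capacity of the original problem?}

The closest earlier result that we know is due to Ac\'in, Cirac and Masanes \cite{acm}. They gave a three-terminal source from which no key can be extracted until two particular terminals are merged; quantum states with prescribed behavior across cuts had been constructed by D\"ur and Cirac \cite{dc}. In \cite{acm}, however, the absence of a key is proved by exhibiting cuts of capacity zero, so the example agrees with the partition bound.

Our answer is that the capacities obey no closed constraint other than nonnegativity and monotonicity under merging. Any nonnegative monotone function of the partition can be prescribed, and one source then realizes all of its values to within any desired accuracy (Theorem~\ref{thm:main}). Thus there are sources whose capacity is almost zero, but becomes arbitrarily large as soon as \emph{any} two terminals are merged, provided that two target terminals remain. The partition bound is then not tight within any factor for any pair \((m,|A|)\) with \(|A|<m\). This is already so for two targets and one helper.

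The proof uses a wiretapper who receives, for each sample, a list of \(M\) candidates, of which one is correct and the others are independent decoys. Public messages help this wiretapper to discard decoys, and the terminals cannot steer around a list they do not know. For an arbitrary protocol, we identify a random set of samples that the wiretapper can essentially decode, and show that the discussion reveals at most about \(\log M\) bits per sample on the rest. A hypercontractive inequality then limits the key (Theorem~\ref{thm:converse}). To prescribe the capacities, we mask secret bits by inner products of long vectors held by pairs of terminals. A merged pair can announce its inner product with one bit. A separated pair would have to reveal far more than the wiretapper needs in order to decode.

Several ingredients have precedents. Hypercontractivity was used to bound key length in terms of communication, without side information, by Liu, Cuff and Verd\'u \cite{lcv}. Our choice of decoded samples resembles the decomposition into fixed and dense coordinates in \cite{glmwz}. The inner product is used as in Chor and Goldreich \cite{cg}, and the use of one mask for each qualified configuration follows secret sharing for monotone access structures \cite{bl}.

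We also apply the converse to the parity source, in which \(m\) long random strings sum to zero. With a list of size \(M\), its capacity is \(\log M/((m-1)(|A|-1))\) up to an additive constant; see Theorem~\ref{thm:parity}. The leading term of the converse is therefore attained for every pair \((m,|A|)\).

\subsection*{Layout of this paper}
Section~\ref{sec:prelims} contains definitions and standard facts, and Section~\ref{sec:main} the main statements. The converse is proved in Section~\ref{sec:converse} and is used in Section~\ref{sec:construction} to construct sources with prescribed capacities. Section~\ref{sec:parity} treats parity sources. Section~\ref{sec:conclusion} discusses the scope of the results and an open question.

\section{Preliminaries}\label{sec:prelims}
Logarithms are to base \(2\), and \(I(\cdot\wedge\cdot)\) denotes mutual information. Subscripts refer to terminals: \(X_B=(X_i:i\in B)\), and \(X=X_{[m]}\). Superscripts refer to samples: \(X^n\) is the whole sequence, and \(X^s\) is its restriction to a set \(s\subseteq[n]\).

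\subsection*{Secret key agreement with a wiretapper}
Each terminal may use private randomness, independent of everything else. The terminals take turns broadcasting messages, each a function of the sender's observations, its randomness and the earlier messages. The number of rounds is finite but unrestricted. We write \(F\) for the finite-valued transcript. It has the \emph{rectangle property}
\begin{equation}\label{eq:rectangle}
W(f\,|\,x^n)\coloneqq\Pr(F=f\,|\,X^n=x^n)=\prod_{i=1}^m w_i(f,x_i^n),
\end{equation}
where \(w_i(f,x_i^n)\) is the probability that terminal \(i\) sends its messages in \(f\) when the other messages are those of \(f\). Note that \(W(\cdot\,|\,x^n)\) is a pmf for every \(x^n\) in the product of the alphabets, including sequences outside the support of the source.

\begin{definition}[Wiretap secret key capacity]\label{def:capacity}
A rate \(r\) is \emph{achievable} for \(A\) if, for each \(n\), there are a protocol, an rv \(K\) with values in a finite set \(\cK_n\), and estimates \(K_a\) computed by the terminals \(a\in A\), such that
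\[
\Pr(K_a=K\text{ for all }a\in A)\geq1-\epsilon_n,
\qquad
\log|\cK_n|-H(K\,|\,F,Z^n)\leq\delta_n,
\]
where \(\epsilon_n,\delta_n\to0\) and \(\liminf_n\frac1n\log|\cK_n|\geq r\). The \emph{wiretap secret key capacity} \(\CW(A)\) is the supremum of the achievable rates.
\end{definition}

We use two standard consequences of this definition. For converses, put
\begin{equation}\label{eq:e}
e_n\coloneqq\sum_{a\in A}H(K\,|\,X_a^n,F).
\end{equation}
Let \(a,b\) be distinct targets. Given \((X_a^n,F)\), the private randomness of \(a\) is independent of \(X^n\) and of the randomness of \(b\). Hence \(H(K_b\,|\,X_a^n,F)\leq H(K_b\,|\,K_a)\), and Fano's inequality gives
\begin{equation}\label{eq:fano}
e_n\leq2|A|\,(1+\epsilon_n\log|\cK_n|).
\end{equation}
Consequently, if all protocols satisfy \(H(K\,|\,F,Z^n)\leq nr+2e_n\), then \(\CW(A)\leq r\).

For achievability, suppose that the terminals announce functions of their own observations, sample by sample, and let \(G\) be the announcement for one sample. If every target can then compute a function \(V\) of \(X\), privacy amplification applied to \(V^n\) gives \cite[Ch.~17]{ck}
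\begin{equation}\label{eq:pa}
\CW(A)\geq H(V\,|\,G,Z).
\end{equation}

\subsection*{Merging terminals and the partition bound}
Let \(\cP(A)\) be the set of partitions of \([m]\) in which at least two blocks meet \(A\). For \(\sigma\in\cP(A)\), let \(|\sigma|\) be the number of blocks and \(k(\sigma)\) the number of blocks that meet \(A\). We write \(\pi\preceq\sigma\) if every block of \(\pi\) lies in a block of \(\sigma\). The least element of \(\cP(A)\) is the partition \(\pi_0\) into singletons. A function \(\varphi\) on \(\cP(A)\) is \emph{monotone} if \(\pi\preceq\sigma\) implies \(\varphi(\pi)\leq\varphi(\sigma)\).

\begin{definition}[Capacity profile]
For \(\sigma\in\cP(A)\), consider the problem with one terminal for each block \(B\in\sigma\), observing \(X_B\), in which the targets are the blocks that meet \(A\) and the wiretapper observes \(Z\). Its capacity is denoted by \(\CW(A;\sigma)\). The function \(\sigma\mapsto\CW(A;\sigma)\) is the \emph{capacity profile} of the source.
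\end{definition}

A merged terminal can simulate its members, so every profile is monotone. Also, \(\CW(A;\pi_0)=\CW(A)\). Let \(\Pi(A)\subseteq\cP(A)\) consist of the partitions all of whose blocks meet \(A\). We obtain the \emph{partition bound}
\begin{equation}\label{eq:partition}
\CW(A)\leq\CP(A)\coloneqq\min_{\pi\in\Pi(A)}\CW(A;\pi).
\end{equation}
For constant \(Z\), the helper-free formula of \cite{chan,chanzheng} shows that
\[
\CP(A)=\min_{\pi\in\Pi(A)}\frac{1}{|\pi|-1}\,
D\Bigl(P_X\,\Big\|\,\prod_{B\in\pi}P_{X_B}\Bigr),
\]
which is the bound studied in \cite{cn,pb}.

\subsection*{Lists and hypercontractivity}
\begin{definition}[List]
Let \(X\) have pmf \(P\). An \emph{\(M\)-list} of \(X\) is an \(M\)-tuple that contains \(X\) in a uniformly random position, and independent samples from \(P\), called \emph{decoys}, in the other positions. The position and the decoys are independent of \(X\).
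\end{definition}

Equivalently, the list consists of \(M\) i.i.d.\ samples from \(P\), and \(X\) is an entry chosen uniformly at random. A list says little about a function with few values.

\begin{lemma}\label{lem:leak}
If \(\Lambda\) is an \(M\)-list of \(X\), and \(V\) is a function of \(X\) with at most \(M\) values, then \(I(V\wedge\Lambda)\leq1\).
\end{lemma}
\begin{proof}
The conditional pmf of \(V\) given \(\Lambda\) is the empirical pmf \(\widehat P\) of \(M\) i.i.d.\ copies of \(V\). If \(V\) has \(v\) values of positive probability, Jensen's inequality gives
\[
I(V\wedge\Lambda)=\E D(\widehat P\,\|\,P_V)
\leq\log\E\sum_u\frac{\widehat P(u)^2}{P_V(u)}
=\log\Bigl(1+\frac{v-1}{M}\Bigr)\leq1.\qedhere
\]
\end{proof}

\begin{definition}[Hypercontractivity]
Let \(0\leq\eta\leq1\) and \(c\geq0\). A joint pmf \(P\) of the terminals' observations is \emph{\((\eta,c)\)-hypercontractive} if there are pmfs \(\mu_i\) on their alphabets such that
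\begin{equation}\label{eq:hc}
\sum_iD(Q_i\,\|\,\mu_i)\leq(1+\eta)\,D(Q\,\|\,P)+c
\end{equation}
for every pmf \(Q\ll P\), where \(Q_i\) is the marginal of \(Q\) at terminal \(i\).
\end{definition}

The property depends on how the observations are divided among terminals. The following two facts are well known (see, e.g., \cite{cce,lcv}). Both here and later we use the variational inequality
\begin{equation}\label{eq:dv}
D(Q\,\|\,P)\geq\E_Q\log g-\log\E_Pg,\qquad g\geq0.
\end{equation}

\begin{lemma}\label{lem:hc}
\leavevmode
\begin{enumerate}[label=(\roman*)]
\item If \(P_t\) is \((\eta,c_t)\)-hypercontractive for each \(t\), then \(\prod_tP_t\) is \((\eta,\sum_tc_t)\)-hypercontractive, with the products of the corresponding pmfs \(\mu_{i,t}\).
\item Let \(p=1+\eta\) and \(\Gamma\geq1\), and let the pmfs \(\mu_i\) have full support. If
\[
\E_P\prod_if_i(X_i)\leq\Gamma\prod_i\|f_i\|_{L^p(\mu_i)}
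\]
for all \(f_i\geq0\), then \(P\) is \((\eta,p\log\Gamma)\)-hypercontractive.
\end{enumerate}
\end{lemma}
\begin{proof}
For (i), expand all divergences by the chain rule over \(t\). By convexity, the \(t\)th term for terminal \(i\) does not decrease if we condition on the earlier components of all terminals instead of those of \(i\) alone. Now apply \eqref{eq:hc} to the conditional pmf of the \(t\)th component, and sum over \(t\). For (ii), take \(f_i=(Q_i/\mu_i)^{1/p}\), which has norm one, and apply \eqref{eq:dv} to \(g=\prod_if_i\).
\end{proof}

\section{Main Results}\label{sec:main}
Our main result identifies the closure of the set of capacity profiles with the cone of nonnegative monotone functions.

\begin{theorem}[Characterization of capacity profiles]\label{thm:main}
Fix \(m\geq2\) and \(A\subseteq[m]\) with \(|A|\geq2\), and let \(\varphi:\cP(A)\to[0,\infty)\). The following are equivalent.
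\begin{enumerate}[label=(\roman*)]
\item The function \(\varphi\) is monotone.
\item For every \(\epsilon>0\), there is a finite-alphabet source \((X_1,\ldots,X_m,Z)\) such that
\[
|\CW(A;\sigma)-\varphi(\sigma)|\leq\epsilon\qquad\text{for all }\sigma\in\cP(A).
\]
\end{enumerate}
\end{theorem}

For comparison, suppose that \(|A|=2\) and \(Z\) is constant. Applying the theorem of \cite{pb} to each merged source shows that \(\CW(A;\sigma)\) is the minimum of \(\CW(A;\beta)\) over the bipartitions \(\beta\succeq\sigma\) in \(\cP(A)\). The values on cuts then determine the whole profile. With a wiretapper, they give only the obvious upper bounds.

\begin{corollary}[Failure of the partition bound]\label{cor:failure}
Let \(m\geq3\), \(2\leq|A|\leq m\) and \(\epsilon>0\). There is a finite-alphabet source with
\[
\CW(A)\leq\epsilon
\qquad\text{and}\qquad
\CW(A;\sigma)\geq1/\epsilon\quad\text{for all }\sigma\in\cP(A)\setminus\{\pi_0\}.
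\]
Consequently, the bound \eqref{eq:partition} is tight for all sources if \(|A|=m\), whereas for \(|A|<m\) there is no finite \(\gamma\) such that \(\CP(A)\leq\gamma\,\CW(A)\) for all sources.
\end{corollary}
\begin{proof}
Apply Theorem~\ref{thm:main} with \(\varphi(\pi_0)=0\) and \(\varphi(\sigma)=\epsilon+1/\epsilon\) for \(\sigma\neq\pi_0\). The last assertion follows because \(\pi_0\in\Pi(A)\) if and only if \(A=[m]\).
\end{proof}

\begin{remark}[Auxiliary receivers]
For two terminals, Gohari and Anantharam \cite{ga} bound the capacity by \(\inf_J[I(X_1\wedge X_2\,|\,J)+\Delta(J)]\). Here \(\Delta(J)\) is the maximum of \(I(U\wedge J\,|\,V)-I(U\wedge Z\,|\,V)\) over \((U,V)\) that are conditionally independent of \((J,Z)\) given \(X\). The multiterminal version replaces the first term by the private key capacity given \(J\). For \(|A|=2\), that capacity is the minimum of \(I(X_B\wedge X_{B^c}\,|\,J)\) over cuts separating the targets \cite{pb}. The multiterminal bound is thus a minimum of two-terminal bounds and is at least \(\CP(A)\). It therefore cannot detect the gap in Corollary~\ref{cor:failure}.
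\end{remark}

The upper bounds needed for Theorem~\ref{thm:main} come from the following converse.

\begin{theorem}[Converse for a list wiretapper]\label{thm:converse}
If the pmf of \(X\) is \((\eta,c)\)-hypercontractive and \(Z\) is an \(M\)-list of \(X\), then
\[
\CW(A)\leq\frac{\eta\log M+c}{|A|-1}+5.
\]
\end{theorem}

The additive constant does not depend on the alphabets or on \(m\). This allows us to fix \(M\) first, and then to make \(\eta\) small by enlarging the alphabets.

\section{Proof of the converse}\label{sec:converse}
We prove a finite-length statement for samples that need not be identically distributed. This generality will let us condition on part of the wiretapper's information.

\begin{proposition}\label{prop:converse}
Let \(X^n\) consist of independent samples whose pmfs \(P_1,\ldots,P_n\) are \((\eta,c)\)-hypercontractive. Let \(Z^n\) consist of independently generated \(M\)-lists of these samples. For every protocol and every finite-valued rv \(K\),
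\[
H(K\,|\,F,Z^n)\leq n\Bigl(\frac{\eta\log M+c}{|A|-1}+5\Bigr)+2e_n,
\]
with \(e_n\) as in \eqref{eq:e}.
\end{proposition}

Theorem~\ref{thm:converse} follows from this proposition and \eqref{eq:fano}. The hypotheses of the proposition are in force for the rest of the section.

\subsection{The decoded samples}
For a fixed set \(s\subseteq[n]\), write \(p(f\,|\,x^s)=\Pr(F=f\,|\,X^s=x^s)\), and define \(p(f\,|\,z^n)\) and \(p(f\,|\,z^n,x^s)\) similarly. Let \(S\) be a maximizer of
\begin{equation}\label{eq:S}
s\longmapsto M^{-|s|}\,p(F\,|\,X^s),
\end{equation}
with ties broken by a fixed rule. Thus \(S\) is a function of \((X^n,F)\). An expression such as \(p(F\,|\,X^S)\) means the rv \(p(F\,|\,X^s)\) evaluated at \(s=S\); it involves no conditioning on the event \(S=s\). Put
\begin{equation}\label{eq:beta}
\beta\coloneqq\E\log\frac{W(F\,|\,X^n)}{p(F\,|\,X^S)}.
\end{equation}
This number measures what the transcript reveals about the samples outside \(S\).

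The dependence of \(S\) on the data is handled by one observation. If \(Y_s\geq0\) and \(\E Y_s\leq1\) for every \(s\subseteq[n]\), then Jensen's inequality gives
\begin{equation}\label{eq:select}
\E\log Y_S\leq\log\E\sum_sY_s\leq n.
\end{equation}

\begin{lemma}\label{lem:decode}
We have
\begin{align}
H(S,X^S\,|\,F,Z^n)&\leq3n,\label{eq:decode}\\
H(X^n\,|\,F,Z^n)&\leq n\log M+n-\beta.\label{eq:budget}
\end{align}
\end{lemma}
\begin{proof}
For \(j\in[M]^n\), let \(\xi_j\) be the sequence formed by taking entry \(j_t\) of the \(t\)th list. Then
\[
p(f\,|\,Z^n)=M^{-n}\sum_{j\in[M]^n}W(f\,|\,\xi_j).
\]
Condition on \(X^n=x^n\), on \(F=f\), and on the true positions. The decoys remain independent with their original pmfs, since the protocol does not see them. If \(j\) agrees with the true positions exactly on \(s\), the conditional mean of \(W(f\,|\,\xi_j)\) is therefore \(p(f\,|\,x^s)\). There are at most \(M^{n-|s|}\) such \(j\). By the choice \eqref{eq:S},
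\[
\E\bigl[p(F\,|\,Z^n)\,\big|\,X^n,F\bigr]
\leq\sum_sM^{-|s|}p(F\,|\,X^s)
\leq2^nM^{-|S|}p(F\,|\,X^S).
\]
Jensen's inequality now gives
\begin{equation}\label{eq:mass}
\E\log\frac{M^{|S|}\,p(F\,|\,Z^n)}{p(F\,|\,X^S)}\leq n.
\end{equation}

For fixed \(s\), the true value of \(X^s\) has conditional probability at least \(M^{-|s|}\) given \(Z^n\). Thus, at every outcome of positive probability, Bayes' rule yields
\begin{equation}\label{eq:bayes}
\Pr(X^s=x^s\,|\,F=f,Z^n=z^n)\geq M^{-|s|}\,\frac{p(f\,|\,z^n,x^s)}{p(f\,|\,z^n)}.
\end{equation}
The left side, multiplied by \(2^{-n}\), is a pmf on pairs \((s,x^s)\) for each \((f,z^n)\). Entropy is at most cross-entropy, so
\[
H(S,X^S\,|\,F,Z^n)\leq n
+\E\log\frac{M^{|S|}p(F\,|\,Z^n)}{p(F\,|\,X^S)}
+\E\log\frac{p(F\,|\,X^S)}{p(F\,|\,Z^n,X^S)}.
\]
For fixed \(s\), the ratio \(p(F\,|\,X^s)/p(F\,|\,Z^n,X^s)\) has mean at most one. Hence \eqref{eq:select} and \eqref{eq:mass} prove \eqref{eq:decode}.

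Finally, take \(s=[n]\) in \eqref{eq:bayes}, and note that \(p(f\,|\,z^n,x^n)=W(f\,|\,x^n)\). This gives
\[
H(X^n\,|\,F,Z^n)\leq n\log M+\E\log\frac{p(F\,|\,Z^n)}{p(F\,|\,X^S)}-\beta.
\]
The middle term is at most \(n\) by \eqref{eq:mass}, which proves \eqref{eq:budget}.
\end{proof}

\subsection{The remaining samples}
Set \(\Omega=(F,S,X^S)\), \(\kappa=H(K\,|\,\Omega)\) and \(k=|A|\). The next lemma limits the part of the key that is not determined by the transcript and the decoded samples.

\begin{lemma}\label{lem:remaining}
We have \((k-1-\eta)\,\kappa\leq\eta\beta+(2+\eta+c)\,n+e_n\).
\end{lemma}
\begin{proof}
Let \(T=[n]\setminus S\). Write \(P^T=\prod_{t\in T}P_t\) and \(\mu_i^T=\prod_{t\in T}\mu_{i,t}\), where the \(\mu_{i,t}\) are the pmfs in \eqref{eq:hc} for \(P_t\). Let \(Q\) be the conditional pmf of \(X^T\) given \(\Omega\), with marginals \(Q_i\). All of these are functions of \(\Omega\).

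When \(\Omega=(f,s,x^s)\), on the support of \(Q\) we have
\[
\frac{Q(x^T)}{P^T(x^T)}
=\frac{W(f\,|\,x^n)}{p(f\,|\,x^s)\,\Pr(S=s\,|\,F=f,X^s=x^s)}.
\]
Apply \eqref{eq:select} to \(Y_s=\mathbf 1\{S=s\}/\Pr(S=s\,|\,F,X^s)\), with \(0/0=0\). We obtain
\begin{equation}\label{eq:joint}
\E D(Q\,\|\,P^T)\leq\beta+n.
\end{equation}

We next bound the marginal divergences from below. Let \(\tilde p(f\,|\,x^s)\) be the probability of the transcript \(f\) when the samples in \(s\) equal \(x^s\), and all other observations are drawn independently from the pmfs \(\mu_{i,t}\). By \eqref{eq:rectangle}, \(\tilde p(f\,|\,x^s)\) is the product over \(i\) of the means of \(w_i\) in this experiment. Apply \eqref{eq:dv} with \(g=w_i\) at each terminal, and sum. This gives
\begin{equation}\label{eq:marginals}
\sum_i\E D(Q_i\,\|\,\mu_i^T)
\geq\E\log\frac{W(F\,|\,X^n)}{\tilde p(F\,|\,X^S)}
=\beta-\E\log\frac{\tilde p(F\,|\,X^S)}{p(F\,|\,X^S)}
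\geq\beta-n.
\end{equation}
The last step is \eqref{eq:select}, which applies because \(\tilde p(\cdot\,|\,x^s)\) is a pmf.

Now let \(Q'\) be the conditional pmf of \(X^T\) given \((\Omega,K)\). Then
\begin{align*}
\E D(Q'\,\|\,P^T)&=\E D(Q\,\|\,P^T)+I(K\wedge X^T\,|\,\Omega),\\
\E D(Q'_i\,\|\,\mu_i^T)&=\E D(Q_i\,\|\,\mu_i^T)+I(K\wedge X_i^T\,|\,\Omega).
\end{align*}
The mutual information in the first line is at most \(\kappa\). That in the second line is nonnegative, and for \(i\in A\) it is at least \(\kappa-H(K\,|\,X_i^n,F)\), since \((X_i^T,\Omega)\) determines \((X_i^n,F)\). By Lemma~\ref{lem:hc}(i), \(P^T\) is \((\eta,cn)\)-hypercontractive. Applying \eqref{eq:hc} to \(Q'\), averaging, and using \eqref{eq:joint} and \eqref{eq:marginals}, we get
\[
\beta-n+k\kappa-e_n\leq(1+\eta)(\beta+n+\kappa)+cn.
\]
Rearranging proves the lemma.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:converse}]
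Let \(h=H(K\,|\,F,Z^n)\). By \eqref{eq:decode}, \(h\leq\kappa+3n\). Since \(H(K\,|\,X^n,F)\leq e_n\), \eqref{eq:budget} gives \(h\leq n\log M+n-\beta+e_n\). Add these two inequalities with the nonnegative weights \(k-1-\eta\) and \(\eta\), and apply Lemma~\ref{lem:remaining}. The terms in \(\beta\) cancel, leaving
\[
(k-1)h\leq n\bigl(\eta\log M+c+2-\eta+3(k-1)\bigr)+(1+\eta)e_n.
\]
The proposition follows because \(k\geq2\) and \(\eta\leq1\).
\end{proof}

\section{Sources with a prescribed profile}\label{sec:construction}
We first treat integer-valued functions, with an error of a constant number of bits.

\begin{proposition}\label{prop:integer}
For every monotone \(\varphi:\cP(A)\to\{0,1,2,\ldots\}\), there is a finite-alphabet source such that
\[
\varphi(\sigma)-1\leq\CW(A;\sigma)\leq\varphi(\sigma)+7
\qquad\text{for all }\sigma\in\cP(A).
\]
\end{proposition}

\subsection{The construction}
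Let \(N=\max\varphi\), and define the index set
\[
\mathcal G=\{(\ell,a,\pi):a\in A,\ \pi\in\cP(A),\ 1\leq\ell\leq\varphi(\pi)\}.
\]
For \(g=(\ell,a,\pi)\), call \(\ell\) the \emph{level} of \(g\), and let \(E(g)\) be the set of unordered pairs of distinct terminals that lie in a common block of \(\pi\). Put
\[
\rho=\sum_{g\in\mathcal G}|E(g)|,\qquad
M=2^{N+\rho},\qquad
\eta=\frac{1}{1+N+\rho}.
\]
Then \(\eta\log M\leq1\). These parameters do not depend on the dimension \(d\) used below, which will be chosen last.

Let \(V=(V_1,\ldots,V_N)\) consist of uniform bits. For \(g\in\mathcal G\) and \(\{i,j\}\in E(g)\), let \(U_{g,ij}\) and \(U_{g,ji}\) be uniform vectors in \(\mathbb F_2^d\). All these rvs are independent. For \(g=(\ell,a,\pi)\), define over \(\mathbb F_2\)
\begin{equation}\label{eq:source}
R_{g,\{i,j\}}=\langle U_{g,ij},U_{g,ji}\rangle,
\qquad
Y_g=V_\ell+\sum_{\{i,j\}\in E(g)}R_{g,\{i,j\}}.
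\end{equation}
Terminal \(i\) observes all the vectors \(U_{g,ij}\). A target \(a\) also observes all the bits \(Y_g\) with \(g\) of the form \((\ell,a,\pi)\). This defines \(X\).

Let \(R\in\mathbb F_2^\rho\) be the vector of all the inner products in \eqref{eq:source}. Both \(R\) and \(V\) are functions of \(X\), and they are independent. The wiretapper observes
\[
Z=(R,\Lambda),\qquad\text{where \(\Lambda\) is an \(M\)-list of \(X\).}
\]

Fix \(\sigma\in\cP(A)\). Call an index \(g\) \emph{open} if its level is at most \(\varphi(\sigma)\), and \emph{closed} otherwise. Write \(V^\circ=(V_\ell:\ell\leq\varphi(\sigma))\), and let \(R^\circ\) be the part of \(R\) that belongs to open indices.

\subsection{The lower bound}
For each \(\ell\leq\varphi(\sigma)\) and \(a\in A\), the index \(g=(\ell,a,\sigma)\) belongs to \(\mathcal G\). Every pair in \(E(g)\) lies inside a block of \(\sigma\), so that block can compute and announce the corresponding inner product. By \eqref{eq:source}, every target block then knows \(V^\circ\). The announcements are functions of \(R\), and \((V,R)\) has at most \(M\) values. By \eqref{eq:pa} and Lemma~\ref{lem:leak},
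\begin{equation}\label{eq:lower}
\CW(A;\sigma)\geq H(V^\circ\,|\,R,\Lambda)
\geq H(V^\circ\,|\,R)-I(V,R\wedge\Lambda)
\geq\varphi(\sigma)-1.
\end{equation}

\subsection{The upper bound}
Let \(p=1+\eta\), let \(p'=p/(p-1)\), and put \(\tau=2^{-d/p'}\). Note that \(\tau\to0\) as \(d\to\infty\).

\begin{lemma}\label{lem:ip}
Suppose that, under \(\mu\), the terminals observe independent uniform binary strings. Let \(U,U'\) be \(d\)-bit substrings held by two different terminals, and let \(\theta\) be a function of the remaining bits with \(|\theta|\leq1\). Then, for all nonnegative functions \(f_i\) of the individual observations,
\[
\Bigl|\E_\mu\Bigl[\theta\cdot(-1)^{\langle U,U'\rangle}\prod_if_i\Bigr]\Bigr|
\leq\tau\prod_i\|f_i\|_p,
\]
where the norms are taken under the uniform pmfs.
\end{lemma}
\begin{proof}
For a function \(g\) on \(\mathbb F_2^d\), let \(\hat g(u)=\E[g(U')(-1)^{\langle u,U'\rangle}]\). Since \(1<p\leq2\), the Hausdorff--Young inequality \cite[Ch.~4]{tv} states that \((\sum_u|\hat g(u)|^{p'})^{1/p'}\leq\|g\|_p\). Together with H\"older's inequality, it gives
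\[
\bigl|\E[f(U)g(U')(-1)^{\langle U,U'\rangle}]\bigr|
=\bigl|\E[f(U)\hat g(U)]\bigr|
\leq\tau\|f\|_p\|g\|_p.
\]
Apply this with the remaining bits fixed. The resulting bound is \(\tau\) times a product with one factor for each terminal, and that factor depends only on the terminal's remaining bits. The factors are independent. By Jensen's inequality, the mean of the \(i\)th factor is at most \(\|f_i\|_p\).
\end{proof}

\begin{lemma}\label{lem:source-hc}
For all sufficiently large \(d\), the following holds for every \(\sigma\in\cP(A)\) and every value \(r\) of \(R^\circ\). With the blocks of \(\sigma\) as terminals, the conditional pmf of \(X\) given \(R^\circ=r\) is \((\eta,c)\)-hypercontractive for
\[
c=(k(\sigma)-1)\,\varphi(\sigma)+1.
\]
\end{lemma}
\begin{proof}
Given \(R^\circ=r\), the source splits into independent components of three kinds. We find a constant for each and add the constants by Lemma~\ref{lem:hc}(i).

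\textbf{1) The bits \(Y_g\) with \(g\) open.}
Their masks are fixed by \(r\). Each target block therefore sees a one-to-one function of the uniform vector \(V^\circ\), and the other blocks see nothing. Let \(P\) be the pmf of this component, and use its marginals in \eqref{eq:hc}. The left side equals \(k(\sigma)D(Q\,\|\,P)\), and \(D(Q\,\|\,P)\leq\varphi(\sigma)\). Hence the constant \((k(\sigma)-1)\varphi(\sigma)\) suffices.

\textbf{2) A pair \((U,U')=(U_{g,ij},U_{g,ji})\) with \(g\) open.}
This pair is uniform subject to \(\langle U,U'\rangle=b\), for a bit \(b\) specified by \(r\). If \(i\) and \(j\) lie in one block of \(\sigma\), the constant zero suffices, with the pmf of the pair as reference. Otherwise, use the density of the pair with respect to the uniform pmf, which is
\[
\frac{1+(-1)^{b+\langle U,U'\rangle}}{1+(-1)^b2^{-d}}.
\]
By Lemmas~\ref{lem:ip} and~\ref{lem:hc}(ii), the constant \(p\log\frac{1+\tau}{1-2^{-d}}\) suffices. There are at most \(\rho\) components of this kind.

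\textbf{3) All the rvs with closed indices.}
The vectors in this component are uniform and independent. Given these vectors, the binary word
\[
\zeta=\Bigl(Y_g+\sum_{\{i,j\}\in E(g)}\langle U_{g,ij},U_{g,ji}\rangle\Bigr)_{g\text{ closed}}
\]
is uniform on the linear space \(\mathcal C\) of words that are constant on each level. The density of the component with respect to the uniform pmf is therefore
\begin{equation}\label{eq:density}
|\mathcal C^\perp|\,\mathbf 1\{\zeta\in\mathcal C\}
=\sum_{\chi\in\mathcal C^\perp}(-1)^{\langle\chi,\zeta\rangle}.
\end{equation}
Consider \(\chi\neq0\), and choose a closed index \(g=(\ell,a,\pi)\) with \(\chi_g=1\). We have \(\varphi(\pi)\geq\ell>\varphi(\sigma)\), so monotonicity implies \(\pi\not\preceq\sigma\). Hence some pair \(\{i,j\}\in E(g)\) is split between two blocks of \(\sigma\). In \eqref{eq:density}, where the bits \(Y_g\) are coordinates in their own right, the vectors \(U_{g,ij}\) and \(U_{g,ji}\) enter \(\langle\chi,\zeta\rangle\) only through one copy of their inner product. Thus Lemma~\ref{lem:ip} applies to this term. The term \(\chi=0\) contributes the product of the \(L^1\) norms, which is at most the product of the \(L^p\) norms. By Lemma~\ref{lem:hc}(ii), the constant \(p\log(1+2^{|\mathcal G|}\tau)\) suffices.

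The constants of the second and third kinds add up to at most
\[
p\rho\log\frac{1+\tau}{1-2^{-d}}+p\log(1+2^{|\mathcal G|}\tau).
\]
This expression does not depend on \(\sigma\) or \(r\), and it is at most one for large \(d\).
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:integer}]
Choose \(d\) as in Lemma~\ref{lem:source-hc}. In view of \eqref{eq:lower}, only the upper bound remains.

From \(Z\), the wiretapper can form a new list \(\Lambda'\) as follows. It keeps the entries of \(\Lambda\) on which the function \(R^\circ\) takes its true value \(r\). It adds fresh samples from \(P_{X|R^\circ=r}\) until there are \(M\) entries, and permutes the entries uniformly. The true sample is always kept, and the other \(M-1\) entries are i.i.d.\ with pmf \(P_{X|R^\circ=r}\). Hence, conditionally on \(R^\circ=r\), the tuple \(\Lambda'\) is an \(M\)-list of \(X\).

Consider any protocol for the blocks of \(\sigma\). Given the sequence \((R^\circ)^n\), the samples are independent, their pmfs satisfy Lemma~\ref{lem:source-hc}, and the kernel \eqref{eq:rectangle} is unchanged. Apply Proposition~\ref{prop:converse} under this conditioning, and average. Conditioning does not increase the entropies in \eqref{eq:e} on average, so
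\begin{align}
H(K\,|\,F,Z^n)
&\leq H\bigl(K\,\big|\,F,(R^\circ)^n,(\Lambda')^n\bigr)\notag\\
&\leq n\Bigl(\frac{1+(k(\sigma)-1)\varphi(\sigma)+1}{k(\sigma)-1}+5\Bigr)+2e_n
\leq n(\varphi(\sigma)+7)+2e_n.\label{eq:upper}
\end{align}
By \eqref{eq:fano}, \(\CW(A;\sigma)\leq\varphi(\sigma)+7\).
\end{proof}

\subsection{Removing the additive constant}
\begin{proof}[Proof of Theorem~\ref{thm:main}]
Profiles are monotone, and so are their limits. Thus (ii) implies (i).

Conversely, let \(\varphi\) be monotone, and choose an integer \(q\geq7/\epsilon\). The function \(\psi=\lfloor q\varphi\rfloor\) is monotone and integer-valued. Let \((X,Z)\) be the source constructed above for \(\psi\). Form a new source in which each sample is \emph{active} with probability \(1/q\), independently of everything else. In an active sample the observations are \((X,Z)\). In an inactive sample all terminals and the wiretapper see a new blank symbol.

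Using the scheme behind \eqref{eq:lower} on the active samples, \eqref{eq:pa} gives the rate \((\psi(\sigma)-1)/q\). For the converse, condition on the set of active samples, which is known to everyone. Then \eqref{eq:upper} holds with the number of active samples in place of \(n\). Averaging gives \(H(K\,|\,F,Z^n)\leq\frac nq(\psi(\sigma)+7)+2e_n\). The profile of the new source therefore satisfies
\[
\varphi(\sigma)-\frac2q\leq\CW(A;\sigma)\leq\varphi(\sigma)+\frac7q
\qquad\text{for all }\sigma\in\cP(A),
\]
which proves (ii).
\end{proof}

\section{Secret key capacity for parity sources}\label{sec:parity}
The partition bound also fails for a much simpler source, whose entire profile can be computed up to an additive constant.

\begin{theorem}\label{thm:parity}
Let \(X_1,\ldots,X_m\in\mathbb F_2^b\) be uniformly distributed subject to \(X_1+\cdots+X_m=0\). Let \(Z\) be an \(M\)-list of \(X\), and suppose that \(b\geq\log M\). Then, for every \(A\) with \(|A|\geq2\) and every \(\sigma\in\cP(A)\),
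\[
-2\leq\CW(A;\sigma)-\frac{\log M}{(|\sigma|-1)(k(\sigma)-1)}\leq5.
\]
\end{theorem}
\begin{proof}
Write \(t=|\sigma|\) and \(k=k(\sigma)\), and let \(P\) be the pmf of \(X\). The observations of any \(t-1\) blocks are independent and uniform. Hence, for each \(B_0\in\sigma\) and each \(Q\ll P\),
\[
\sum_{B\neq B_0}D(Q_B\,\|\,P_B)\leq D(Q\,\|\,P).
\]
Summing over \(B_0\) shows that \(P\) is \((\frac1{t-1},0)\)-hypercontractive. Theorem~\ref{thm:converse} gives the upper bound.

For the lower bound, let \(r=\lfloor\log M/((t-1)(k-1))\rfloor\), and number the blocks so that the first \(k\) are the targets. Each block \(i\) adds up the strings of its members and cuts the first \((k-1)r\leq b\) bits of the sum into \(r\)-bit pieces \(L_{i,2},\ldots,L_{i,k}\). For each \(j\), the pieces \(L_{1,j},\ldots,L_{t,j}\) are uniform subject to having sum zero, and different values of \(j\) give independent families.

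For \(j=2,\ldots,k\), every block \(i\notin\{1,j\}\) announces \(L_{i,j}\), so that block \(j\) learns \(L_{1,j}\). Block \(1\) announces \(L_{1,2}+L_{1,j}\) for \(j=3,\ldots,k\). All targets now know \(L_{1,2}\), which is independent of the announcement \(G\). The array \(L\) of all pieces has \(2^{(t-1)(k-1)r}\leq M\) values. By \eqref{eq:pa} and Lemma~\ref{lem:leak},
\[
\CW(A;\sigma)\geq H(L_{1,2}\,|\,G,Z)\geq r-I(L\wedge Z)\geq r-1.\qedhere
\]
\end{proof}

Partitions in \(\Pi(A)\) have \(|\sigma|=k(\sigma)\leq|A|\), and equality is possible. Therefore, as \(M\to\infty\) with \(b\geq\log M\), these sources satisfy
\[
\frac{\CP(A)}{\CW(A)}\longrightarrow\frac{m-1}{|A|-1}.
\]
The limit exceeds one whenever there is a helper.

\section{Conclusion}\label{sec:conclusion}
When the eavesdropper has side information, the capacity profiles are dense in the cone of nonnegative monotone functions on partitions. In particular, the reduction of \cite{pb} from problems with helpers to problems without them has no counterpart, even an approximate one, that is valid for all wiretapped sources. We end with three remarks.

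First, the results do not depend on the usual variations in the model. The converse permits private randomness and uses only \(\delta_n=o(n)\) in Definition~\ref{def:capacity}. The lower bounds use deterministic, noninteractive discussion and achieve \(\delta_n\to0\).

Second, the sources in Theorem~\ref{thm:main} have large alphabets, and the decoys must be unknown to the terminals. If \(Z\) is revealed to them, the partition bound is again tight for \(|A|\in\{2,m-2,m-1,m\}\) \cite{pb}. Our results do not exclude an approximate minimum-cut theorem for restricted classes of sources.

Finally, Theorem~\ref{thm:main} describes the closure of the set of profiles, and it does not produce a capacity that is exactly zero. We leave open whether two targets can have capacity zero when every cut that separates them has positive capacity.

\end{document}
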